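# Weighted Random Projections Are Asymptotically Most Informative for Sign-Symmetric Sparse or Exchangeable Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative sensing seeks the $p$ linear measurements of a random signal $x\in\mathbb R^d$ that carry the most information about it in Gaussian noise. We solve this problem to first order for a broad class of signals whose coefficients have independent uniform signs and possibly dependent magnitudes. For these signals, a sensing matrix can be replaced by a Gaussian matrix with the same expected squared column norms at a small loss of information. If the signal has at most $k$ nonzero coefficients on average and the matrix obtains $I$ nats, the loss is $O(\sqrt{(k+1)I}+k+1)$. If the signal is exchangeable, a uniformly random projection obtains a fraction $1-o(1)$ of the optimum whenever $d/p$ and the optimal information tend to infinity. The bounds are uniform over signal distributions and noise levels. At bounded signal-to-noise ratio, they imply that $(1+o(1))p$ Gaussian measurements give vanishing reconstruction error whenever any $p$ measurements of the same power do, provided that $p\to\infty$ and that $k\ll p$ or $p\ll d$, respectively. For independent symmetric multi-resolution models whose bands are much larger than $p$, we express the optimum to first order through scalar rate-distortion functions. In that limit, the worst-case fraction of the optimum obtained by the best bandwise projection is exactly $1-1/e$.

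## I. Introduction

Compressed sensing [1], [2] recovers structured signals from a few random linear measurements. A random matrix uses no knowledge of the signal distribution. How much is lost by ignoring that knowledge?

Chang, Weiss and Freeman [3] posed this question through Linsker's InfoMax principle [4]: choose $W$ to maximize the mutual information between $x$ and $Wx+\eta$. Using [5], they argued that random projections are asymptotically optimal for white signals with concentrated norm when $p\ll\sqrt d$. For natural images they proposed random mixing within each frequency band. That proposal rests on an approximation of the entropy, and it is optimized only among projections that keep the bands apart.

The argument for white signals works because the measurements are nearly Gaussian, and Reeves [6] extended such Gaussian approximations to larger $p$. However, this reasoning stops applying when the measurements become numerous enough to identify the large coefficients. They are then far from Gaussian, and a different upper bound on all competing matrices is needed.

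Later work answers parts of the question. Carson *et al.* [7] gave optimality conditions and a gradient method for InfoMax design. Guo and Davies [8] optimized bandwise sampling for mean squared error. The information obtained by a Gaussian matrix is known exactly for a fixed iid source [9], [10], but these formulas do not bound other matrices. Wu and Verdú [11] showed that Gaussian matrices attain the optimal noise-sensitivity threshold for iid discrete-continuous mixtures. Sharp recovery thresholds are known for particular sparse models [12]–[14]. For general priors, Jalal *et al.* [15] proved recovery guarantees for Gaussian measurements that are instance-optimal up to constant and signal-to-noise dependent factors.

We compare Gaussian matrices with all matrices, with a ratio tending to one. Throughout, the coefficients of the signal in some orthonormal basis have independent uniform signs. Our main result, Theorem 1, requires one further condition: apart from a small exceptional set, the positions of the significant coefficients must be hard to predict. Under this condition, the only useful design choice is, to first order, how much sensing power to give each coefficient.

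The condition covers sparse signals with arbitrarily dependent magnitudes. It also covers highly undersampled signals that are exchangeable within bands, or stationary with short-range dependence (Theorem 2). We derive a comparison of reconstruction errors (Theorem 3). For independent multi-resolution models with large bands, we then find the first-order optimum (Theorem 4) and the worst-case cost of keeping bands apart (Theorem 5).

Several ingredients are borrowed. Revealing part of the signal to obtain a converse is standard, and is used for sparse recovery in [16]. Rate-distortion codes are used as estimators in [17]. Comparing the signal with a posterior sample is central to [10], [15]. Treating shared and unshared coordinates separately is familiar from [12], [13]. Our notion of unpredictable positions is Talagrand's spread condition [18], which is connected to planted inference in [19].

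## II. Informative Sensing and Power Profiles

Let $x\in\mathbb R^d$ have finite second moments, and let $y=Wx+\eta$ with $W\in\mathbb R^{p\times d}$. The noise $\eta$ is standard Gaussian and independent of $x$. Every positive noise level reduces to this one by rescaling $x$. Write

$$I(W)=I(x;Wx+\eta),\qquad I^*=\max_{WW^T=I_p}I(W).$$

Information is measured in nats, and $C$ denotes an absolute constant that may change from line to line.

We assume that $x$ is *sign-symmetric*: changing the signs of any fixed set of coordinates preserves its law. This holds for the generalized Gaussian models of [3], and for conditionally independent centered Gaussian coefficients with any joint law of variances.

The *power profile* of $W$ is the vector $\theta$ of its squared column norms. If $WW^T=I_p$, then $0\le\theta_i\le1$ and $\sum_i\theta_i=p$. For any $\theta\ge0$, put

$$\Theta=\mathrm{diag}(\theta),\qquad v=\Theta^{1/2}x,\qquad \|x\|_\theta=\|v\|.$$

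Let $G$ be a $p\times d$ matrix with independent $N(0,1/p)$ entries. The *weighted random projection* $G\Theta^{1/2}$ has expected profile $\theta$. Its mean information is

$$I_G(\theta)=E\,I(G\Theta^{1/2})=I(v;Gv+\eta\mid G).$$

We compare $I(W)$ and $I_G(\theta)$ through a lossy coding problem. Define

$$g(t)=\frac p2\ln\Big(1+\frac tp\Big),\qquad 
\Phi(\theta)=\inf_u\Big\{I(x;u)+E\,g(\|x-u\|_\theta^2)\Big\}. \tag{1}$$

The infimum is over all random vectors $u$ jointly distributed with $x$, which we call codes. The function $\Phi$ is nondecreasing and concave, since it is an infimum of such functions.

Fix an integer $\lambda\ge1$. Call coordinate $i$ *significant* if $v_i^2>1/\lambda$ and fewer than $\lambda p$ indices $j$ satisfy $|v_j|\ge|v_i|$. There are fewer than $\lambda p$ significant coordinates.

*Definition:* The signal is *$(k,\lambda)$-scattered* for $\theta$ if its significant coordinates can be partitioned into two sets $T_0$ and $Q$, determined by the magnitudes $(|x_i|)_{i\le d}$, such that

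$$E|T_0|\le k,\qquad \Pr(S\subseteq Q)\le e^{-\lambda|S|}\quad\text{for every fixed set }S. \tag{2}$$

We write $v_S$ for the vector obtained from $v$ by setting the coordinates outside $S$ to zero.

## III. Analysis

We repeatedly use the Donsker–Varadhan inequality

$$E f(A,B)\le I(A;B)+\ln E_0\,e^{f(A,B)}, \tag{3}$$

where $E_0$ is expectation under the product of the marginal laws. We also use $H(N)\le1+\ln(1+EN)$ for a nonnegative integer random variable $N$.

### A. Arbitrary Projections

*Observation 1:* Every $p\times d$ matrix $W$ with profile $\theta$ satisfies

$$I(W)\le\Phi(\theta)+\ln(2+\Phi(\theta))+2. \tag{4}$$

*Proof:* Take a code $u$, and multiply $x$ and $u$ by the same independent uniform signs. The new signal has the original law and is independent of these signs. Hence the mutual information does not increase, and the distortion is unchanged. We may therefore assume that $e=x-u$ is sign-symmetric.

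Let $N=\lceil g(\|e\|_\theta^2)\rceil$. Given $N$, the vector $e$ is still sign-symmetric, so

$$E[\|We\|^2\mid N]=E[\|e\|_\theta^2\mid N]\le g^{-1}(N).$$

The Gaussian maximum entropy bound gives

$$I(x;y\mid u,N)\le h(We+\eta\mid N)-h(\eta)\le EN.$$

Thus $I(W)\le I(x;u)+H(N)+EN$. Use $EN\le E g(\|e\|_\theta^2)+1$ and take the infimum over $u$. ∎

### B. Random Projections

Fix $\theta$, abbreviate $I_G=I_G(\theta)$, and let $y=Gv+\eta$. Draw $v'$ from the posterior law of $v$ given $(G,y)$, conditionally independently of $x$. Put

$$w=v-v',\qquad J=I(x;v'),\qquad n=\min(p,\|w\|^2).$$

The next observation does not use sign symmetry.

*Observation 2:* We have

$$J+E\,g(\|w\|^2/4)\le I_G. \tag{5}$$

Suppose also that $p\ge24$. Let $F$ be a subspace determined by $x$, with $\dim F\le p/2-1$. Let $w_1$ be the projection of $w$ onto $F$, and put $\kappa=1+E\dim F$. Then every random variable $\beta\in[0,1]$ satisfies

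$$J+E\,g(\|w_1\|^2+\beta\|w\|^2)\le I_G+E[\beta n]+C\big(\kappa+\sqrt{\kappa I_G}\big). \tag{6}$$

*Proof:* The triples $(v',G,y)$ and $(v,G,y)$ have the same law. In particular, $\eta'=y-Gv'=\eta+Gw$ is standard Gaussian. By the chain rule and the independence of $x$ and $(G,\eta)$,

$$I_G=I(v';G,y)=I(v';G,y,x)=J+I(x,v';G,\eta).$$

By (3), it follows that $I_G-J\ge Ef$ whenever $e^f$ has mean one with $(G,\eta)$ drawn independently of $(x,v')$.

Under that independent law,

$$E_{G,\eta}\,e^{(\|\eta\|^2-\|\eta+Gw\|^2)/4}=E_G\,e^{-\|Gw\|^2/8}=e^{-g(\|w\|^2/4)}.$$

Taking $f=(\|\eta\|^2-\|\eta'\|^2)/4+g(\|w\|^2/4)$ proves (5). Since $g(\|w\|^2/4)\ge n/9$, we obtain

$$J\le I_G,\qquad En\le9I_G. \tag{7}$$

For (6), put

$$w_2=w-w_1,\qquad \tau=1+\|w_2\|^2/p,\qquad z=\eta+Gw_1.$$

Let $\varphi_\tau$ be the $N(0,\tau I_p)$ density. Under the independent law and given $(x,v')$, the vector $Gw_2$ is independent of $z$. Averaging $\varphi_1(z+Gw_2)$ over it gives $\varphi_\tau(z)$. We may therefore take $f=\ln[\varphi_1(\eta')/\varphi_\tau(z)]$, which yields

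$$I_G-J\ge\frac p2E\Big[\ln\tau+\frac{\|z\|^2}{p\tau}-1\Big].$$

Define

$$m_1=\frac{\|z\|^2+\beta\|w_2\|^2}{p},\qquad m_0=1+\frac{\|w_1\|^2+\beta\|w_2\|^2}{p}.$$

The inequalities $\ln m_1\le\ln\tau+m_1/\tau-1$ and $\|w_2\|^2/\tau\le n$ give

$$I_G-J\ge\frac p2E\ln m_1-\frac12E[\beta n].$$

Although $w_1$ depends on $G$, it lies in a subspace that does not. Appendix A uses this to show that

$$\frac p2E\ln\frac{m_0}{m_1}\le C\big(\kappa+\sqrt{\kappa\,En}\big). \tag{8}$$

Finally, concavity of $g$ gives

$$g(\|w_1\|^2+\beta\|w\|^2)\le\frac p2\ln m_0+\frac{\beta\|w_1\|^2}{2m_0}\le\frac p2\ln m_0+\frac{\beta n}2.$$

Combining these bounds with (7) proves (6). ∎

### C. Scattered Signals

Inequality (6) charges mainly for the error of $v'$ inside $F$. We choose $F$ to contain the large coordinates of $v$, and build a code from the large coordinates that $v$ and $v'$ share. These are cheap to describe once $v'$ is known. The spread condition shows that the remaining parts of $v$ and $v'$ have little positive overlap.

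**Theorem 1:** *Let $x$ be sign-symmetric and $(k,\lambda)$-scattered for $\theta$, and put $\varepsilon=\lambda^{-1/4}$. Then*

$$\Phi(\theta)\le(1+C\varepsilon)I_G(\theta)+\frac{C(k+1)}{\varepsilon}. \tag{9}$$

*Consequently, every $p\times d$ matrix $W$ with profile $\theta$ satisfies*

$$I(W)\le(1+C\varepsilon)I_G(\theta)+\frac{C(k+1)}{\varepsilon}. \tag{10}$$

*The same holds if the profile $\theta'$ of $W$ merely satisfies $\Phi(\theta')\le\Phi(\theta)$.*

*Proof:* Inequality (10) follows from (4), (9) and $\ln t\le\varepsilon t+1/\varepsilon$, so we prove (9). A code for $v$ supported on $\{i:\theta_i>0\}$ gives a code for $x$ by rescaling.

Using $v'$ as a code in (5) gives both $\Phi\le4I_G$ and $\Phi\le I_G+p\ln2$. We may thus assume that $\lambda$ exceeds a large absolute constant and that $p\ge24$. By appending zero coordinates, we may also assume $d\ge\lambda p$. Below, "largest" refers to absolute value, with ties broken by index.

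*1) Selecting the large coordinates.* Let $K_*=\lceil\varepsilon^2p\rceil$. Among the indices $i\in Q$ with $|v_i|\ge1/\varepsilon$, let $T_1$ consist of the $K_*$ largest, or of all of them if there are fewer. Put

$$K=|T_1|,\qquad T=T_0\cup T_1,\qquad a=v_{T^c}.$$

Let $t=\min_{i\in T_1}|v_i|$ if $K=K_*$, and $t=1/\varepsilon$ otherwise. Then $t\ge1/\varepsilon$, $|v_i|\ge t$ on $T_1$, and $|a_i|\le t$ on $Q$.

On the event $\mathcal O=\{|T_0|>p/4\}$, replace these definitions by $T=T_1=\emptyset$, $K=0$, $a=0$ and $t=1/\varepsilon$. Markov's inequality gives

$$E[n1_{\mathcal O}]\le4k. \tag{11}$$

Let $F$ be spanned by $a$ and the coordinate vectors indexed by $T$. Then $\dim F\le|T|+1\le p/2-1$.

*2) The posterior sample rarely reproduces most of $T_1$.* Let $L_j$ index the $\lambda j$ largest coordinates of $v'$. For $1\le j\le p$, let $\mathcal A_j$ be the event that at least one of the following holds:

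- $|Q\cap L_j|\ge j/2$;
- $v_iv'_i>0$ for all but at most $j/2$ indices $i\in L_j$.

If $x$ and $v'$ are drawn independently, (2) bounds the probability of the first event by

$$\binom{\lambda j}{\lceil j/2\rceil}e^{-\lambda\lceil j/2\rceil}\le(2e\lambda e^{-\lambda})^{j/2}\le e^{-\lambda j/8}.$$

Sign symmetry and Hoeffding's inequality give the same bound for the second event. Put $\mathcal A=\mathcal A_K$, with $\mathcal A_0=\emptyset$. Then

$$E_0\,e^{\lambda K1_{\mathcal A}/16}\le1+2\sum_{j\ge1}e^{-\lambda j/16}\le2.$$

By (3) and (7),

$$E[K1_{\mathcal A}]\le16\varepsilon^4(I_G+1). \tag{12}$$

Outside $\mathcal A$, we have

$$\|w\|^2\ge Kt^2/8. \tag{13}$$

To see this, assume $K\ge1$ and let $t'=\min_{i\in L_K}|v'_i|$. If $t'\le t/2$, more than $K/2$ indices of $T_1$ lie outside $L_K$, and each has $|w_i|\ge t/2$. If $t'>t/2$, more than $K/2$ indices of $L_K$ have $v_iv'_i\le0$, and again each has $|w_i|\ge t/2$.

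Since $t\ge1/\varepsilon$ and $K\le\varepsilon^2p+1$, (13) gives $K\le8\varepsilon^2n+1$ outside $\mathcal A$. Together with (7) and (12), this yields

$$\kappa\le2+E|T|\le C(k+1+\varepsilon^2I_G). \tag{14}$$

Let $\mathcal A^*=\mathcal A\cap\{K=K_*\}$. On this event $n\le K/\varepsilon^2$. Outside it, either $t=1/\varepsilon$, or (13) holds with $K\ge\varepsilon^2p$. Therefore

$$E[n1_{\mathcal A^*}]\le16\varepsilon^2(I_G+1),\qquad 
nt^2\le8\varepsilon^{-2}\|w\|^2\quad\text{outside }\mathcal A^*. \tag{15}$$

*3) The shared coordinates are cheap to describe.* Let $S=T\cap L_{|T|}$, where $L_0=\emptyset$. Given $v'$ and $|T|$, there are at most $(e\lambda)^{|T|}$ possible sets $S$. By (14),

$$H(S\mid v')\le C(k+1+\varepsilon^2I_G)\ln\lambda. \tag{16}$$

Put $a'=v'_{T^c}$ and $b=v'_{T\setminus S}$. The vector $b$ has at most $|T|$ nonzero entries. Each is no larger than any of the at least $(\lambda-1)|T|$ entries of $a'$ indexed by $L_{|T|}\setminus T$. Hence

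$$\|b\|^2\le\|a'\|^2/(\lambda-1). \tag{17}$$

*4) The remainders have little positive overlap.* Define

$$s^2=\frac{t^2}{\lambda}+\frac{2\|a\|^2}{\lambda p}.$$

On $Q$ we have $|a_i|\le s\sqrt\lambda$. Outside $Q$ we have $|a_i|\le s$. Indeed, a nonzero such coordinate is not significant. So either $a_i^2\le1/\lambda$, or at least $\lambda p-|T|\ge\lambda p/2$ entries of $a$ are as large as it.

The quantities $s$, $Q$ and $|a_i|$ depend only on the magnitudes of $x$. For a fixed vector $r$, average over the signs, expand the product and apply (2):

$$E e^{\langle a,r\rangle/s}
\le e^{\|r\|^2/2}E\prod_{i\in Q}\cosh(\sqrt\lambda\,r_i)
\le e^{\|r\|^2/2}\prod_i\Big[1+e^{-\lambda}\big(\cosh(\sqrt\lambda\,r_i)-1\big)\Big].$$

Since $e^{-\lambda}\lambda^j\le j!$ and $\binom{2j}{j}\ge2^j$, comparison of power series bounds each bracket by $e^{r_i^2/2}$. Thus

$$E e^{\langle a,r\rangle/s}\le e^{\|r\|^2}.$$

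Take $r$ to be a fixed unit vector $r_0$ times an independent $N(0,1/4)$ variable. This gives $E\exp(\langle a,r_0\rangle^2/(8s^2))\le\sqrt2$.

Now let $\tilde v=v'_{S^c}=a'+b$, and define

$$\xi=\frac{\langle a,\tilde v\rangle^2}{s^2\|\tilde v\|^2},$$

with $\xi=0$ when $\tilde v=0$. We have $I(x;\tilde v)\le J+H(S\mid v')$. Applying (3) to the pair $(x,\tilde v)$, and using (7) and (16),

$$E\xi\le C\big(I_G+(k+1)\ln\lambda\big). \tag{18}$$

For $w\ne0$, put $\gamma=\langle a,a'\rangle_+/\|w\|^2$, and put $\gamma=1$ for $w=0$. Consider an outcome outside $\mathcal O$ with $w\neq0$. Since $\|a-a'\|\le\|w\|$,

$$\|a\|^2+\|a'\|^2\le(1+2\gamma)\|w\|^2. \tag{19}$$

If the outcome is also outside $\mathcal A^*$, then (15), (17) and (19) give

$$ns^2\le10\varepsilon^2(1+2\gamma)\|w\|^2,\qquad \|\tilde v\|^2\le2(1+2\gamma)\|w\|^2.$$

Because $\langle a,\tilde v\rangle=\langle a,a'\rangle$, it follows that

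$$n\min(1,2\gamma)^2\le320\varepsilon^2\xi.$$

This is also true when $w=0$, since then $n=0$.

Set $\beta=1$ on $\mathcal O$ and $\beta=\min(1,2\gamma+\varepsilon)$ elsewhere. Cauchy–Schwarz, together with (7), (11), (15) and (18), gives

$$\begin{aligned}
E[\beta n]&\le4k+16\varepsilon^2(I_G+1)+\varepsilon En+C\varepsilon\sqrt{En\,E\xi}\\
&\le C(\varepsilon I_G+k+1).
\end{aligned} \tag{20}$$

*5) The code.* Let $u=v'$ if $\beta=1$, and $u=v'_S$ otherwise. Then

$$I(x;u)\le J+H(S\mid v')+\ln2. \tag{21}$$

We claim that

$$\|v-u\|^2\le\|w_1\|^2+\beta\|w\|^2. \tag{22}$$

This is immediate if $\beta=1$. Otherwise $2\gamma<1$, and $v-u=(w_T+b)+a$ is an orthogonal decomposition. The definition of $F$ gives

$$\|w_1\|^2=\|w_T\|^2+\frac{\langle a-a',a\rangle^2}{\|a\|^2}
\ge\|w_T\|^2+\|a\|^2-2\langle a,a'\rangle,$$

where the fraction is omitted if $a=0$. Hence

$$\|v-u\|^2\le\|w_1\|^2+2\gamma\|w\|^2+2\|w\|\|b\|+\|b\|^2.$$

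By (17) and (19), $\|b\|^2\le2\|w\|^2/(\lambda-1)$. For large $\lambda$, the last two terms therefore sum to at most $\varepsilon\|w\|^2$. This proves (22).

Insert (21) and (22) into (1), and apply (6):

$$\Phi(\theta)\le I_G+H(S\mid v')+\ln2+E[\beta n]+C\big(\kappa+\sqrt{\kappa I_G}\big).$$

Finally use (14), (16), (20), $\ln\lambda\le4/\varepsilon$ and $\sqrt{\kappa I_G}\le\varepsilon I_G+\kappa/\varepsilon$. This proves (9). ∎

### D. Sparse, Exchangeable and Stationary Signals

Let $W_\theta$ denote $G\Theta^{1/2}$ with its rows orthonormalized. For constant $\theta$, this is a uniformly random projection.

**Theorem 2:** *Let $x$ be sign-symmetric.*

*(a) If $x$ has at most $k$ nonzero coordinates on average, every $W$ with profile $\theta$ satisfies*

$$I_G(\theta)\ge I(W)-C\Big(\sqrt{(k+1)I(W)}+k+1\Big).$$

*(b) Suppose that the coordinates are partitioned into bands, and the law of $x$ is invariant under permutations within each band. Let $k$ be the total number of coordinates in bands of size less than $\rho p$. There is a profile $\theta$, constant on bands, such that every integer $1\le\lambda\le\frac12\ln\rho$ satisfies*

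$$E\,I(W_\theta)\ge(1-C\lambda^{-1/4})I^*-C\lambda^{1/4}(k+1). \tag{23}$$

*(c) Suppose that the law of $x$ is invariant under a transitive group of coordinate permutations. Suppose also that there is a graph of maximum degree less than $b$ such that disjoint sets of coordinates with no edge between them are independent. Put $\rho=d/p$. Then (23) holds with constant $\theta$ and $k=2$, for every integer $1\le\lambda\le(\ln\rho)/(2b)$.*

*Proof:* (a) Take $Q=\emptyset$. The signal is $(k,\lambda)$-scattered for every $\lambda$. If $I_G(\theta)<I(W)$, apply (10) with $\lambda=\lceil(I(W)/(k+1))^2\rceil$. Otherwise there is nothing to prove.

For (b) and (c), let $\theta$ be the profile of an optimal orthonormal matrix, averaged over the permutation symmetries. Averaging cannot decrease $\Phi$, because $\Phi$ is concave and invariant. Appendix B shows that

$$E\,I(W_\theta)\ge I_G(\theta)-CI^*/\sqrt\rho-k/2. \tag{24}$$

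By Theorem 1, it remains to verify that $x$ is $(k,\lambda)$-scattered.

(b) Put the significant coordinates of the small bands in $T_0$ and the others in $Q$. Given its size in each band, $Q$ is uniformly distributed. Since $|Q|<\lambda p$,

$$\Pr(S\subseteq Q)\le(\lambda/\rho)^{|S|}\le e^{-\lambda|S|}.$$

(c) Choose $t_0$ such that $\Pr(|x_i|>t_0)\le\rho^{-1/2}\le\Pr(|x_i|\ge t_0)$. Let $Q$ consist of the significant coordinates with $|x_i|>t_0$. Every set $S$ contains at least $|S|/b$ mutually independent coordinates, so

$$\Pr(S\subseteq Q)\le\rho^{-|S|/(2b)}\le e^{-\lambda|S|}.$$

The number of coordinates with $|x_i|\ge t_0$ has mean $\mu\ge p\sqrt\rho\ge2\lambda p$ and variance at most $b\mu$. If $T_0$ is nonempty, this number is less than $\lambda p$. Chebyshev's inequality gives $E|T_0|\le4b\lambda p/\mu\le2$. ∎

For a single band, letting $\lambda$ grow slowly in (23) shows that

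$$\frac{E\,I(W_\theta)}{I^*}\longrightarrow1\qquad\text{whenever } d/p\to\infty\text{ and }I^*\to\infty.$$

The signal law and the noise level may vary arbitrarily with $d$. In particular, the result includes mixtures over an unknown degree of sparsity, and it holds on both sides of recovery thresholds.

*Example 1* (whiteness is not enough): Divide the coordinates into $m$ blocks of size $p$. Let $x$ be $N(0,mI_p)$ on one uniformly chosen block and zero elsewhere. This signal is white and sign-symmetric, and it has a transitive symmetry group. The orthonormal matrix $m^{-1/2}[I_p\ \cdots\ I_p]$ obtains $\frac p2\ln2>0.346\,p$ nats.

For any profile with $\sum_i\theta_i=p$, reveal the active block and use concavity of $\ln\det$ to average the weights. This gives

$$I_G(\theta)\le\ln m+\tfrac12E\ln\det(I_p+G_1G_1^T),$$

where $G_1$ is one square block of $G$. By the Marchenko–Pastur law, the last term divided by $p$ tends to

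$$\ln\frac{1+\sqrt5}{2}-\frac{3-\sqrt5}{4}<0.291.$$

If $m\to\infty$ and $\ln m=o(p)$, a constant fraction of the information is lost although $d/p\to\infty$.

### E. Reconstruction

The information comparison also transfers recovery guarantees. If a designed matrix determines the signal accurately and a Gaussian matrix obtains almost as much information, little can remain to be learned.

**Theorem 3:** *Let $\hat x$ be any estimate based on $Wx+\eta$, and suppose $I(W)\le I_G(\theta)+\Delta$. Take $p+q$ noisy measurements, $1\le q\le p$, with independent rows distributed as those of $G\Theta^{1/2}$. A posterior sample $x'$ given these measurements satisfies*

$$E\ln\Big(1+\frac{\|x-x'\|_\theta^2}{4p}\Big)\le\frac2q\Big(\Delta+E\|x-\hat x\|_\theta^2\Big). \tag{25}$$

*Proof:* Put $D=E\|x-\hat x\|_\theta^2$. Generate the Gaussian rows and their noises independently of $(x,\hat x)$. Given $\hat x$, each Gaussian measurement carries at most $D/(2p)$ nats, by the maximum entropy bound. Their total information is therefore at most

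$$I(x;\hat x)+D\le I(W)+D.$$

The first $p$ measurements carry $I_G(\theta)$. Hence the last $q$ carry at most $\Delta+D$ conditionally on the first $p$.

Apply (5) to the posterior law given the first $p$ measurements, with $q$ rows and the signal scaled by $\sqrt{q/p}$. It bounds this conditional information below by $q/2$ times the left side of (25). ∎

*Example 2* (sharp measurement counts): Suppose that $p\to\infty$ and the signal-to-noise ratio is bounded, so that $E\|x\|_\theta^2=O(p)$. Then $I_G(\theta)=O(p)$. We may take $\Delta=o(p)$ in either of two cases:

- $x$ has $o(p)$ nonzero coordinates on average, and $\theta$ is the profile of $W$;
- $x$ is exchangeable, $d/p\to\infty$, $\mathrm{tr}\,WW^T\le p$, and $\theta_i=p/d$.

Both follow from (10) with $\lambda$ growing slowly, using the verifications in Theorem 2. If $E\|x-\hat x\|_\theta^2=o(p)$, we can choose $q=o(p)$ so that (25) tends to zero. Thus $(1+o(1))p$ Gaussian measurements give $\|x-x'\|_\theta^2/p\to0$ in probability.

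## IV. Informative Sensing for Multi-Resolution Signal Models

Now let the coordinates be independent, with a fixed symmetric law $\psi_\ell$ of finite variance on each of finitely many bands $B_\ell$. Let $|B_\ell|=\pi_\ell d$ and $p=\delta d$, where $\pi_\ell$ and $\delta$ are positive rationals and $d\to\infty$ through admissible values. Assume $\rho=\min_\ell\pi_\ell/\delta\ge8$, and put $\varepsilon_\rho=(\ln\rho)^{-1/4}$.

### A. The Optimal Weights

Let $R_\ell(D)$ be the squared-error rate-distortion function of $\psi_\ell$. Define

$$\mathcal C=\max_\omega\ \inf_{(D_\ell)}\left\{\sum_\ell\pi_\ell R_\ell(D_\ell)+\frac\delta2\ln\Big(1+\sum_\ell\omega_\ell D_\ell\Big)\right\}. \tag{26}$$

Here $\omega$ ranges over probability vectors, and $\omega_\ell$ is the share of power given to band $\ell$.

**Theorem 4:** *Let $\omega$ attain (26), and set $\theta_i=\delta\omega_\ell/\pi_\ell$ for $i\in B_\ell$. Then*

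$$(1-C\varepsilon_\rho)\,\mathcal C\le\liminf\frac{E\,I(W_\theta)}d\le\limsup\frac{I^*}d\le\mathcal C.$$

*Proof:* Coding the coordinates independently in (1) and applying Jensen's inequality gives $\Phi(\theta')\le d\,\mathcal C$ for every profile with $\sum_i\theta'_i=p$. Observation 1 gives the upper bound.

Appendix C shows that $\liminf\Phi(\theta)/d\ge\mathcal C$ for the stated profile. As in Theorem 2(b), the signal is $(0,\lfloor\frac12\ln\rho\rfloor)$-scattered. The lower bound follows from (9) and (24). ∎

Formula (26) gives a concrete meaning to the "uncertain components" of [3]. When the inner minimizer is unique among distortions not exceeding the band variances, the optimality condition for $\omega$ puts power only on bands with the largest $D_\ell$. These are the bands with the most variance left after coding.

### B. Bandwise Projections

A *bandwise* projection has orthonormal rows, each supported in a single band. The projection in Theorem 4 instead mixes bands within each measurement. This freedom can be necessary.

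**Theorem 5:** *Bandwise random projections, with a suitable allocation of rows, asymptotically obtain at least*

$$(1-C\varepsilon_\rho)(1-1/e)\,\mathcal C$$

*nats per coordinate. If every function $t\mapsto R_\ell(e^{2t}-1)$ is convex, the factor $1-1/e$ can be removed.*

*Conversely, for every integer $\rho\ge8$ and every $\zeta>0$, there is a model with bands of size $\rho p$, differing only in scale, in which every bandwise projection obtains at most $(1-1/e+\zeta)I^*$.*

*Proof:* Put $r_\ell(t)=\pi_\ell R_\ell(e^{2t}-1)$ for $t\ge0$. These functions are nonincreasing and lower semicontinuous, and they vanish for large $t$. Define

$$f_\ell(q)=\min_{t\ge0}\{r_\ell(t)+qt\},\qquad 
f(q)=\max_{q_\ell\ge0,\ \sum q_\ell=q}\ \sum_\ell f_\ell(q_\ell).$$

Apply Theorem 4 to each band separately, approximating the optimal $q_\ell$ by rationals. It shows that bandwise random projections obtain at least $(1-C\varepsilon_\rho)f(\delta)$. Taking equal distortions in (26) gives

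$$\mathcal C\le\sum_\ell r_\ell(t)+\delta t\qquad(t\ge0). \tag{27}$$

The function $f$ is concave and Lipschitz, with $f(0)=0$. Let $q>0$ be a point of differentiability and $(q_\ell)$ an optimal allocation. The right derivative of $f_\ell$ at $q_\ell$ equals its smallest minimizer $t_\ell$. Since additional rows could be given to band $\ell$, we have $t_\ell\le f'(q)$. Therefore

$$r_\ell(f'(q))\le r_\ell(t_\ell)\le f_\ell(q_\ell).$$

By (27), $\mathcal C\le f(q)+\delta f'(q)$. Integrating from $0$ to $\delta$ gives $f(\delta)\ge(1-1/e)\mathcal C$.

If every $r_\ell$ is convex, the minimax theorem and (27) give instead

$$f(\delta)=\min_{(t_\ell)}\Big\{\sum_\ell r_\ell(t_\ell)+\delta\max_\ell t_\ell\Big\}\ge\mathcal C.$$

For the converse, take $m$ bands of size $\rho p$, with coefficients uniform on $\{\pm2^{\rho\ell}\}$ in band $\ell=1,\dots,m$. The total entropy is $m\rho p\ln2$.

By the maximum entropy bound, $p_\ell$ rows in band $\ell$ obtain at most $p_\ell\rho(\ell+1)\ln2$ nats. Thus the fractions $z_\ell\in[0,1]$ of the band entropies obtained by a bandwise projection satisfy $\sum_\ell z_\ell/(\ell+1)\le1$. Their sum is maximized by filling the largest indices first, so

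$$\sum_\ell z_\ell\le(1-1/e+o(1))m\qquad(m\to\infty).$$

Now give each of the $p$ rows its own $\rho$ coordinates from every band, with weights $c2^{-1},\dots,c2^{-\rho}$. The rows are orthonormal for some $c\ge\sqrt{3/m}$. Each noiseless output is uniform on $2^{m\rho}$ points with spacing $2c$. Rounding a noisy output to this grid leaves an integer index error with second moment $O(m)$, and hence entropy $O(\ln m)$. Therefore

$$I^*\ge p\,\big(m\rho\ln2-O(\ln m)\big).$$

Taking $m$ large completes the proof. ∎

## V. Conclusion

For sign-symmetric signals with few significant coefficients, or with unpredictable significant positions, InfoMax design reduces to first order to choosing a power profile. The profile maximizes the concave coding function (1), and the rest of the matrix can be random. This establishes the near-optimality of random mixing proposed in [3] without requiring Gaussian measurements or independent magnitudes. It also shows that the mixing should in general extend across bands.

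The results concern nonadaptive measurements in Gaussian noise, and they give first-order rather than exact optimality. The rate $(\ln\rho)^{-1/4}$ is slow, and we do not claim that it is sharp. Bands of size comparable to $p$ with many significant coefficients contribute to the error term $k$, so the theorems do not settle a dyadic image model at fixed sparsity. Theorem 3 makes no claim about the computational cost of posterior sampling.

## Appendix

### A. Derivation of (8)

Let $j=1+\dim F$. Let $A$ be the $p\times j$ matrix whose columns are $\eta/\sqrt p$ and the images under $G$ of an orthonormal basis of $F$. Given $x$, its entries are independent $N(0,1/p)$ variables, and $j\le p/2$.

The singular values of $A$ lie in $1\pm(\sqrt j+t)/\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [20]. Also, $\Pr(s_{\min}(A)^{-1}\ge2et)\le t^{-p/2}$ for $t\ge1$ [21, Prop. 10.4]. With $M=A^TA-I_j$, these bounds give

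$$E[\|M\|^4\mid x]\le C(j/p)^2,\qquad E[s_{\min}(A)^{-4}\mid x]\le C. \tag{28}$$

Express $w_1$ in the chosen basis, and put

$$b=\frac{(\sqrt p,w_1)}{\sqrt{pm_0}},\qquad r=\frac{m_1}{m_0}.$$

Then $\|b\|\le1$, $r=1+b^TMb$, and $r\ge\min(1,s_{\min}(A)^2)$. If $e_1$ is the first coordinate vector,

$$\|b-e_1\|^2\le2-2m_0^{-1/2}\le2(1-1/m_0)\le2n/p.$$

Consequently, $|r-1-M_{11}|\le2\|M\|\sqrt{2n/p}$. Since $EM_{11}=0$, (28) and Cauchy–Schwarz give

$$p\,E(1-r)\le C\sqrt{\kappa\,En},\qquad p\,E\frac{(1-r)^2}{r}\le C\kappa.$$

Now use $-\ln r\le(1-r)+(1-r)^2/r$.

### B. Derivation of (24)

The profiles in question satisfy $0\le\theta_i\le1$ and $\sum_i\theta_i=p$, and $\theta_i\le1/\rho$ outside a set of at most $k$ coordinates. Thus $W=G\Theta^{1/2}$ has full row rank almost surely. Write $W=[W_0,W_1]$, with the exceptional columns in $W_0$, and put $c=\max(1,\|W_1\|)$.

The Gaussian norm bound [21, Prop. 10.1] gives $E\|W_1\|\le1+\rho^{-1/2}$. The Gaussian Poincaré inequality gives $\mathrm{Var}\|W_1\|\le1/(\rho p)$. Hence $E(c^2-1)\le C/\sqrt\rho$.

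Information is concave in the signal-to-noise ratio [22], so $I(W)\le c^2I(W/c)$. Put $\Sigma=I_p+W_0W_0^T/c^2$, and take $W_\theta=(WW^T)^{-1/2}W$. Since $WW^T/c^2\preceq\Sigma$, data processing gives

$$\begin{aligned}
I(W/c)&\le I(\Sigma^{1/2}W_\theta)\\
&=h(W_\theta x+\Sigma^{-1/2}\eta)-h(\eta)+\tfrac12\ln\det\Sigma\\
&\le I(W_\theta)+\|W_0\|_F^2/(2c^2).
\end{aligned}$$

The last step uses $\Sigma^{-1}\preceq I_p$. As $I(W_\theta)\le I^*$, we obtain

$$I(W)\le I(W_\theta)+(c^2-1)I^*+\tfrac12\|W_0\|_F^2.$$

Taking expectations proves (24).

### C. The Limit of the Coding Function

Take a code $u$ within one nat of the infimum in (1), which is $O(d)$. Put $N=\lceil g(\|x-u\|_\theta^2)\rceil$. Then $H(N)=O(\ln d)$ and $I(x;u\mid N)\le I(x;u)+H(N)$. Averaging over $N$, we find a value $j$ such that

$$I(x;u\mid N=j)+j+\sqrt d\,\ln\frac1{\Pr(N=j)}\le\Phi(\theta)+o(d).$$

In particular, $j=O(d)$. The conditional law of $x$ given $N=j$ has relative entropy at most $-\ln\Pr(N=j)=O(\sqrt d)$ from its original product law.

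Under this conditioning, let $(s_\ell,u_\ell)$ be $(x_i,u_i)$ at a uniformly chosen $i\in B_\ell$. Relative entropy is convex, and it is superadditive with respect to a product reference measure. It follows that the law of $s_\ell$ tends to $\psi_\ell$, and that

$$\sum_\ell|B_\ell|\,I(s_\ell;u_\ell)\le I(x;u\mid N=j)+O(\sqrt d).$$

The definition of $N$ also gives

$$\frac p2\ln\Big(1+\sum_{\omega_\ell>0}\omega_\ell E(s_\ell-u_\ell)^2\Big)\le j.$$

For bands with $\omega_\ell>0$, the distortions are bounded, so the pairs $(s_\ell,u_\ell)$ are tight. Pass to a weakly convergent subsequence along which $\Phi(\theta)/d$ tends to its lower limit. Mutual information and squared distortion are lower semicontinuous. Bands with $\omega_\ell=0$ can be assigned rate zero in (26). Thus $\liminf\Phi(\theta)/d$ is at least the inner infimum in (26), which equals $\mathcal C$.
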